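# Minimax Theory for Groupwise Predictor Envelopes with Group-Specific Immaterial Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A groupwise predictor envelope contains the regression coefficients of several groups and reduces all of their predictor covariance matrices. The existing theory keeps the dimension fixed and assumes that the covariance outside the envelope is the same in every group. We determine how much the groups can borrow from one another when they share only the envelope. With $p$ Gaussian predictors and group sizes $n_1,\dots,n_L$, the effective sample size is $N=\sum_\ell n_\ell^2/(n_\ell+p)$. For a nondegenerate envelope of bounded dimension, a polynomial-time procedure uses the predictors alone to list candidate subspaces, one of which has squared error $O(p/N)$. Even an exponentially long list cannot improve this order. Thus the sample size threshold for $L$ equal groups is $p/\sqrt L$ per group, whereas the asymptotic variance formula suggests $p/L$. We then obtain the minimax prediction rate. All bounds are nonasymptotic and allow groups as small as four observations.

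## 1 Introduction

Envelope models exploit a link between regression coefficients and a covariance matrix (Cook et al., 2010). In the predictor envelope model of Cook et al. (2013), the coefficients lie in a low-dimensional reducing subspace of the predictor covariance matrix. The predictors themselves therefore help to locate the coefficients.

When the data come in groups, one envelope may serve all of them. Park et al. (2017) developed this idea for responses. Osumi, Okazaki and Kawano (2026) developed it for predictors, and proved that pooling is asymptotically at least as efficient as separate fitting. Their theory fixes the number of predictors and the number of groups. It also requires the immaterial covariance to be identical across groups. This requirement does not follow from the definition of the envelope, and they name it as a limitation. It remains to find out how much can be borrowed when only the envelope is shared.

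The covariance structure in this question is the common space model of Flury (1987); see also Wang et al. (2021). High-dimensional work on shared eigenspaces has used additional structure. Examples are an isotropic remainder (Franks and Hoff, 2019), a shared subspace that is leading in every group (Fan et al., 2019), spiked covariances (Yoon et al., 2026), and a complete common basis (Bi et al., 2026). For noisy low-rank matrices with a common range, Agterberg (2026) found a statistical threshold and gave evidence of a larger computational threshold. In our scaling these correspond to $p/L$ and $p/\sqrt L$ observations per group. To our knowledge, the estimation rate with an arbitrary remainder in each group has not been determined.

This paper makes three contributions. First, we give a polynomial-time procedure that lists every nondegenerate common reducing subspace of bounded dimension with squared error $O(p/N)$, where

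$$
N=\sum_{\ell=1}^L\frac{n_\ell^2}{n_\ell+p}. \tag{1.1}
$$

It needs no starting value, and no group needs to have an eigengap. Second, we prove a matching lower bound. The barrier at $p/\sqrt L$ is therefore statistical in this model, and a group smaller than $p$ counts for only a fraction of order $n_\ell/p$ of its size. Third, we derive the minimax prediction rate, which combines the information in the covariances with that in the responses.

Section 2 reviews common reducing subspaces and the existing model. Section 3 gives the model, the estimator and the theorems. Section 4 works out the balanced design, and Section 5 discusses limitations. The theorems are proved in the Appendix.

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Norms and adjoints of linear maps on $\mathbb R^{p\times p}$ refer to this inner product. For a subspace $\mathcal E$, the matrices $\Phi$ and $\Phi_0$ are orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$, and $P=\Phi\Phi^\top$, $Q=I-P$. For symmetric $A$, $\Pi_k(A)$ is the projection onto $k$ eigenvectors with the largest eigenvalues. Constants $c,C>0$ may change between occurrences, and $\asymp$ means equality up to such constants.

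## 2 Preliminaries

Section 2.1 describes common reducing subspaces through a linear operator. Section 2.2 recalls the model of Osumi et al. (2026).

### 2.1 Review of Common Reducing Subspaces

For a symmetric matrix $K$, define the self-adjoint map $D_K(A)=KA-AK$. A subspace $\mathcal E$ *reduces* $K$ if $K=PKP+QKQ$, or equivalently if $D_K(P)=0$. Given positive weights $w_\ell$, it therefore reduces all of $\Sigma_1,\dots,\Sigma_L$ exactly when $P$ is in the null space of

$$
\mathcal L=\sum_{\ell=1}^L w_\ell D_{\Sigma_\ell}^2 . \tag{2.1}
$$

Maehara and Murota (2011) used this operator for simultaneous block diagonalization.

Let $\mathcal K$ be the cone of finite sums $\sum_iD_{K_i}^2$ with symmetric $K_i$. We need the following real form of a result of Lindblad (1976).

**Lemma 1.** *Let $T=e^{-t\mathcal M}$ with $\mathcal M\in\mathcal K$ and $t\ge0$. There is a centered Gaussian $p\times p$ matrix $G$ such that $T(A)=\mathrm E(GAG^\top)$ for all $A$. Moreover, $\mathrm E(GG^\top)=\mathrm E(G^\top G)=I$.*

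*Proof.* A map $T$ has such a representation exactly when the array $[T(e_je_l^\top)]_{ik}$, with rows $(i,j)$ and columns $(k,l)$, is positive semidefinite. This array is then the covariance matrix of $G$. The property is closed under limits. It is also closed under composition, as one sees by multiplying independent matrices.

In an eigenbasis of $K$ with eigenvalues $k_i$, the map $e^{-tD_K^2}$ multiplies entry $(i,j)$ by $e^{-t(k_i-k_j)^2}$. This kernel is positive semidefinite, so a diagonal $G$ represents the map. The Lie–Trotter product formula now gives the first claim. The second follows from $T(I)=I$ and $T=T^*$. $\square$

### 2.2 Groupwise Predictor Envelope Model

Let $n=\sum_\ell n_\ell$ and $f_\ell=n_\ell/n$. Group $\ell$ consists of $n_\ell$ observations from

$$
Y=\mu_\ell+\beta_\ell(X-\mu_{X\ell})+\varepsilon,\qquad X\sim N_p(\mu_{X\ell},\Sigma_\ell),\quad \varepsilon\sim N_r(0,\Omega_\ell). \tag{2.2}
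$$

All predictor vectors and errors are independent. The envelope conditions state that one subspace $\mathcal E$ contains every $\operatorname{span}(\beta_\ell^\top)$ and reduces every $\Sigma_\ell$:

$$
\beta_\ell=\eta_\ell^\top\Phi^\top,\qquad \Sigma_\ell=\Phi\Delta_\ell\Phi^\top+\Phi_0\Delta_{0\ell}\Phi_0^\top . \tag{2.3}
$$

Osumi et al. (2026) add the restriction $\Delta_{0\ell}=\Delta_0$. For fixed $p$ and $L$, their estimator of $\beta_\ell$ has asymptotic variance

$$
f_\ell^{-1}\Phi\Delta_\ell^{-1}\Phi^\top\otimes\Omega_\ell+(\Phi_0\otimes\eta_\ell^\top)M^\dagger(\Phi_0^\top\otimes\eta_\ell). \tag{2.4}
$$

Here $M$ is the sum of a positive semidefinite regression term and the matrix of the quadratic form

$$
B\mapsto\sum_\ell f_\ell\|\Delta_0^{-1/2}(\Delta_0B-B\Delta_\ell)\Delta_\ell^{-1/2}\|_F^2. \tag{2.5}
$$

We measure the prediction error due to the estimated coefficients by

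$$
R(\widehat\beta)=\sum_\ell f_\ell\,\mathrm E\|(\widehat\beta_\ell-\beta_\ell)\Sigma_\ell^{1/2}\|_F^2 .
$$

Suppose that the covariance spectra are bounded above and below, that (2.5) is uniformly positive definite, and that $\|\beta_\ell\|_F^2\le s$. If $r$ and $\dim\mathcal E$ are bounded, then (2.4), read at finite $n$, suggests a risk of order at most

$$
(L+sp)/n. \tag{2.6}
$$

## 3 Proposed Method

Section 3.1 removes the restriction on $\Delta_{0\ell}$. Section 3.2 constructs the estimator, and Section 3.3 states its optimality.

### 3.1 Model formulation

Assume $n_\ell\ge4$. From now on, the weights in (2.1) are

$$
w_\ell=\frac{n_\ell^2}{(n_\ell+p)N}.
$$

They sum to one, and they equal $f_\ell$ in a balanced design. For any subspace, put $\Delta_\ell=\Phi^\top\Sigma_\ell\Phi$ and $\Delta_{0\ell}=\Phi_0^\top\Sigma_\ell\Phi_0$.

**Definition 1.** A nonzero subspace $\mathcal E$ is *$\gamma$-isolated* if

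$$
\sum_\ell w_\ell\|\Delta_{0\ell}B-B\Delta_\ell\|_F^2\ge\gamma\|B\|_F^2\quad\text{for all }B .
$$

This is the counterpart of positive definiteness of (2.5). Some such condition is needed, since the predictors say nothing about $\mathcal E$ when every $\Sigma_\ell=I$. It holds if the spectra of $\Delta_\ell$ and $\Delta_{0\ell}$ are $\sqrt\gamma$ apart in each group, but it can also hold when they overlap in every group. The matrices $\Delta_{0\ell}$ may have any number of common reducing subspaces of their own.

Fix $1\le q<p$, $\kappa\ge2$, $0<\gamma\le1/16$ and $0\le s\le1$. Let $\Theta(s)$ be the set of parameters satisfying (2.2) and (2.3) for which $\mathcal E$ is $\gamma$-isolated, $\dim\mathcal E\le q$, and

$$
\kappa^{-1}I\preceq\Sigma_\ell\preceq\kappa I,\qquad \Omega_\ell\preceq\kappa I,\qquad \|\beta_\ell\|_F^2\le s .
$$

The bounds $q,\kappa,\gamma,s$ are treated as known. The dimension of $\mathcal E$ is unknown.

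### 3.2 Estimation

The covariance matrices may have many isolated reducing subspaces, and only the responses show which one contains the coefficients. We therefore form a list first and then select from it.

An orthogonal transformation within group $\ell$ removes the means and leaves $n_\ell-1$ independent centered observations. Take three disjoint parts of size $m_\ell=\lfloor(n_\ell-1)/3\rfloor\ge n_\ell/6$. Let $S_\ell$ and $S_\ell'$ be the averages of $XX^\top$ over the first two parts. Put

$$
\delta=\frac1{100q^3},\qquad t=\frac{\log(1/\delta)}\gamma,\qquad \nu=\frac8{\delta^2},\qquad J=\lceil p^\nu\log n\rceil .
$$

**Step 1.** Form the unbiased estimator $\widehat{\mathcal L}=\sum_\ell w_\ell D_{S_\ell}D_{S'_\ell}$. Find $\widetilde{\mathcal L}\in\mathcal K$ that minimizes $\|\widetilde{\mathcal L}-\widehat{\mathcal L}\|$ to within $1/n$. Set $T=e^{-t\widetilde{\mathcal L}}$.

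**Step 2.** Independently for $j=1,\dots,J$, draw $q_j$ uniformly from $\{1,\dots,q\}$, and draw a Gaussian matrix $G_j$ representing $T$ as in Lemma 1.

**Step 3.** Starting from $\Pi_{q_j}(G_j+G_j^\top)$, apply the map $A\mapsto\Pi_{q_j}(T(A))$ a total of $\lceil\log_2n\rceil$ times. Call the result $\widehat P_j=\widehat\Phi_j\widehat\Phi_j^\top$.

**Step 4.** Let $\mathcal G=\{\ell:n_\ell s\ge1\}$, and set $\widehat\beta_\ell=0$ for $\ell\notin\mathcal G$. Using the third parts, minimize

$$
\sum_{\ell\in\mathcal G}\sum_{i=1}^{m_\ell}\|Y_{\ell i}-\eta_\ell^\top\widehat\Phi_j^\top X_{\ell i}\|^2+96\kappa\log j
$$

over $j\le J$ and $\eta_\ell\in m_\ell^{-1/2}\mathbb Z^{q_j\times r}$ with $\|\eta_\ell\|_F\le1$. Set $\widehat\beta_\ell=\eta_\ell^\top\widehat\Phi_j^\top$ at the minimizer.

The cone $\mathcal K$ is a linear image of a positive semidefinite cone, so Step 1 is a semidefinite program. For each $j$, Step 4 separates over groups. For fixed $q$ and $r$, the procedure thus takes time polynomial in $n$ and $p$, with the usual real-arithmetic convention for eigendecompositions.

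Random elements of a matrix algebra were used for exact block diagonalization by Murota et al. (2010). The analysis of Step 2 adapts the Gaussian rounding used for tensor decomposition by Ma et al. (2016) and Schramm and Steurer (2017). Here the projection onto $\mathcal K$ supplies the identities in Lemma 1. They control $\|G_j\|$ whatever happens on $\mathcal E^\perp$, and allow an error in $\widehat{\mathcal L}$ that does not shrink with $p$.

### 3.3 Theoretical properties

The first theorem uses only the predictors. It also covers subspaces that reduce the covariance matrices only approximately.

**Theorem 1 (Upper bound for the subspace).** *Suppose that $\Sigma_\ell\preceq\kappa I$ for all $\ell$. Let $\mathcal E$ be any $\gamma$-isolated subspace of dimension at most $q$, and put $\zeta=\sum_\ell w_\ell\|Q\Sigma_\ell P\|$. There is a random index $j^*\le J$, determined by the parameter and Steps 1–3, such that*

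$$
\mathrm E j^*\le p^\nu,\qquad \mathrm E\|\widehat P_{j^*}-P\|_F^2\le\frac{C}{\gamma^2}\Big(\frac pN+\zeta^2\Big).
$$

*The constant $C$ depends only on $q$ and $\kappa$. Under (2.3), $\zeta=0$.*

**Theorem 2 (Lower bound for the subspace).** *Let $N_\gamma=\sum_\ell\min(\gamma n_\ell,\ \gamma^2n_\ell^2/p)$. For every $a>0$ there is $c>0$, depending only on $a$, with the following property. For any possibly randomized procedure that returns at most $e^{ap}$ matrices $\widehat P_j$ from the full data, some parameter in $\Theta(s)$ satisfies*

$$
\Pr\Big(\min_j\|\widehat P_j-P\|_F^2>\frac{c\,p}{p+N_\gamma+ns}\Big)\ge\frac12 .
$$

**Corollary 1 (Effective sample size).** *Fix $q,\kappa,\gamma$. The smallest squared error that a list of length at most $10p^\nu$ can guarantee with probability $4/5$, uniformly over $\Theta(0)$, has order $\min(1,p/N)$. If all $n_\ell\le p$, it has order $\min\{1,p/(\gamma^2N)\}$ with constants that do not depend on $\gamma$.*

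In the family used to prove Theorem 2, every group has an eigengap. The difficulty is that a small group reveals little about its own matrix $\Delta_{0\ell}$, and the other groups cannot supply this knowledge.

For prediction, let $L_s=\sum_\ell\min(1,n_\ell s)$ and

$$
\rho=\frac{L_s}n+\frac{sp}{p+N+ns}. \tag{3.1}
$$

**Theorem 3 (Minimax prediction risk).** *If $L_s+sp\ge\log p$, then*

$$
c\rho\le\inf_{\widehat\beta}\sup_{\Theta(s)}R(\widehat\beta)\le C\rho ,
$$

*where $c$ and $C$ depend only on $q,r,\kappa,\gamma$. When $N\ge\max(p,ns)$, the estimator of Section 3.2 attains the upper bound. Without the condition $L_s+sp\ge\log p$, the same statements hold with $C(\log p)/n$ added to the upper bound.*

The first term of (3.1) would remain if the envelope were known. The second is the cost of finding it. The covariances contribute $N$ to its denominator, and the responses contribute $ns$.

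If $p$ dominates this denominator, the zero estimator is rate optimal. If $ns$ dominates, the cost is $p/n$, the familiar cost of a shared linear representation (Du et al., 2021). If $N$ dominates, the envelope conditions improve on both. For groups of size at least $p$ we have $N\asymp n$, and the risk is then within the order (2.6) although no immaterial covariance is shared.

**Corollary 2 (Borrowing by one group).** *Apply Step 4 with $\mathcal G=\{\ell\}$. Then, over $\Theta(s)$,*

$$
\mathrm E\|(\widehat\beta_\ell-\beta_\ell)\Sigma_\ell^{1/2}\|_F^2\le C\Big(\frac{\log p}{n_\ell}+\frac{sp}N\Big).
$$

*The bound remains true for arbitrary coefficients in the other groups, whose responses are not used.*

In particular, different groups may have their coefficients in different isolated common reducing subspaces.

## 4 The Balanced Design

Let $n_\ell=m$ for all $\ell$, and fix $q,r,\kappa,\gamma$. Corollary 1 gives the subspace rate

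$$
\min\Big\{1,\ \frac p{Lm}+\frac{p^2}{Lm^2}\Big\}.
$$

It tends to zero if and only if $m\sqrt L/p\to\infty$. Pooling $L$ groups thus lowers the requirement per group by a factor $\sqrt L$. The term $p^2/(Lm^2)$ is invisible when $p$ is fixed and $m\to\infty$, but it is the larger term whenever $m<p$.

For an example, take $m\asymp p^{0.8}$, $L\asymp p^{0.5}$ and $s=p^{-0.4}$. Then $n\asymp p^{1.3}$ and $N\asymp p^{1.1}$.

| Quantity | Order |
|---|---|
| Shared representation bound $(L+p)/n$ | $p^{-0.3}$ |
| Maximal risk of the zero estimator | $p^{-0.4}$ |
| Minimax risk, attained by the proposed estimator | $p^{-0.5}$ |
| Value (2.6) suggested by the asymptotic variance | $p^{-0.7}$ |

The covariance structure makes the error negligible relative to the signal. No estimator, however, attains (2.6) uniformly over the model.

## 5 Conclusion

When groups share only their predictor envelope, a group of size $n_\ell$ is worth $n_\ell^2/(n_\ell+p)$ observations for locating it from the predictors. This count determines the minimax rates for both the subspace and prediction.

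The results assume normality, bounded spectra and bounded signals, and they do not give the sharp dependence on $q$. The dependence on $\gamma$ is proved sharp only for groups no larger than $p$. The exponent $\nu$ is of order $q^6$ with a large constant, so the procedure shows that the rate is attainable in polynomial time but is not practical as stated. In the regime $ns>\max(p,N)$, where the reducing property is not needed, the upper bound in Theorem 3 uses exhaustive search.

# Appendix

## A Concentration of the estimated operator

A $k\times p$ standard Gaussian matrix $H$ satisfies

$$
\Pr(\|H\|\ge\sqrt k+\sqrt p+u)\le e^{-u^2/2}. \tag{A.1}
$$

If $H$ instead has independent rows $N_p(0,\Gamma_i)$, then

$$
\mathrm E\|H\|^2\le C\Big(\Big\|\sum_i\Gamma_i\Big\|+p\max_i\|\Gamma_i\|\Big). \tag{A.2}
$$

Indeed, for a unit vector $v$, the variable $\|Hv\|$ has mean at most $\|\sum\Gamma_i\|^{1/2}$. It has Gaussian concentration with variance parameter $\max\|\Gamma_i\|$. A union bound over a $1/2$-net of size $5^p$ gives (A.2).

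The moment comparison in the next proof follows ideas of Haagerup and Thorbjørnsen (1999) and Buchholz (2001).

**Lemma 2.** *Let $x_i\sim N_p(0,\Gamma_i)$ be independent with $\Gamma_i\preceq I$. Let $b_i$ be fixed symmetric $p\times p$ matrices with $\|b_i\|\le\alpha$ and $\|\sum b_i^2\|\le V$. Then*

$$
\mathrm E\Big\|\sum_i(x_ix_i^\top-\Gamma_i)b_i\Big\|^2+\mathrm E\Big\|\sum_i(x_ix_i^\top-\Gamma_i)\otimes b_i\Big\|^2\le C(pV+p^2\alpha^2).
$$

*Proof.* By scaling, take $\alpha=1$. Jensen's inequality lets us replace $\Gamma_i$ by $x_i'x_i'^\top$, where $x_i'$ is an independent copy of $x_i$. We have

$$
x_ix_i^\top-x_i'x_i'^\top=g_ih_i^\top+h_ig_i^\top,
$$

where $g_i,h_i=(x_i\pm x_i')/\sqrt2$ are independent. Add independent $N(0,I-\Gamma_i)$ vectors to $g_i$ and $h_i$, and apply Jensen's inequality again. It then suffices to bound $\sum g_ih_i^\top b_i$ and $Z=\sum g_ih_i^\top\otimes b_i$ for standard Gaussian $g_i,h_i$.

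Let $H$ have rows $h_i^\top b_i$. Given $H$, the first sum has $p$ independent rows with covariance $H^\top H$. Two applications of (A.2) bound its mean squared norm by $Cp(V+p)$.

For $Z$, put $k_0=\lceil V\rceil$. Let $\pi$ be a partition of $\{1,\dots,2p\}$ with $|\pi|$ blocks and no singletons. Write $i\sim\pi$ if the sequence $(i_1,\dots,i_{2p})$ is constant on each block. We claim that

$$
\Big\|\sum_{i\sim\pi}b_{i_1}\cdots b_{i_{2p}}\Big\|\le k_0^{|\pi|}. \tag{A.3}
$$

Apply the factors to a vector from right to left. At each stage keep a family of vectors, indexed by the values on the blocks that have been entered but not completed, and give this family the $\ell^2$ norm. There are three kinds of step:

- Entering a block is the map $u\mapsto(b_iu)_i$, of norm at most $\sqrt{k_0}$.
- An intermediate position is $(u_i)_i\mapsto(b_iu_i)_i$, of norm at most one.
- Completing a block is $(u_i)_i\mapsto\sum b_iu_i$, of norm at most $\sqrt{k_0}$.

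Multiplying these bounds proves (A.3).

Wick's formula, applied to the $g_i$ and to the $h_i$, gives

$$
\mathrm E\operatorname{tr}(ZZ^\top)^p=\sum_{\pi_1,\pi_2}a(\pi_1,\pi_2)\sum_{i\sim\pi_1\vee\pi_2}\operatorname{tr}(b_{i_1}\cdots b_{i_{2p}}).
$$

Here $\pi_1,\pi_2$ range over pairings, and $\pi_1\vee\pi_2$ is their finest common coarsening. Each $a(\pi_1,\pi_2)$ is a power of $p$ that depends neither on the $b_i$ nor on their number. By (A.3), the inner sum is at most $p\,k_0^{|\pi_1\vee\pi_2|}$.

For $Z_0=\sum_{i\le k_0}g_ih_i^\top$, the same expansion holds with inner sum exactly $k_0^{|\pi_1\vee\pi_2|}$. Hence

$$
\mathrm E\|Z\|^{2p}\le p\,\mathrm E\operatorname{tr}(Z_0Z_0^\top)^p\le p^2\,\mathrm E\|Z_0\|^{2p}.
$$

The matrix $Z_0$ has the law of $H_1(H_2^\top H_2)^{1/2}$, where $H_1$ and $H_2$ are independent standard Gaussian matrices of sizes $p\times p$ and $k_0\times p$. By (A.1), $(\mathrm E\|Z_0\|^{2p})^{1/p}\le Cp(k_0+p)$. Since $p^{2/p}\le3$, the lemma follows. $\square$

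**Lemma 3.** *If $\Sigma_\ell\preceq\kappa I$ and $N\ge p$, then $\mathrm E\|\widehat{\mathcal L}-\mathcal L\|^2\le C\kappa^4p/N$ with an absolute constant $C$.*

*Proof.* Rescale so that $\Sigma_\ell\preceq I$, and write $E_\ell=S_\ell-\Sigma_\ell$. Then

$$
\widehat{\mathcal L}-\mathcal L=\sum_\ell w_\ell D_{E_\ell}D_{S'_\ell}+\sum_\ell w_\ell D_{\Sigma_\ell}D_{S'_\ell-\Sigma_\ell}.
$$

The second sum is a conditional expectation of $\sum w_\ell D_{S_\ell}D_{S'_\ell-\Sigma_\ell}$, whose adjoint has the law of the first sum. It therefore suffices to bound the first. Expanding the commutators bounds its norm by

$$
2\Big\|\sum w_\ell E_\ell S'_\ell\Big\|+2\Big\|\sum w_\ell E_\ell\otimes S'_\ell\Big\|.
$$

Put $A_\ell=m_\ell S'_\ell/(n_\ell+p)$, and condition on the second parts. After multiplication by $N$, both sums have the form in Lemma 2, with $b_i=(n_\ell/m_\ell)^2A_\ell$ for observations in group $\ell$. Since $n_\ell/m_\ell\le6$, it remains to show that

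$$
\mathrm E\max_\ell\|A_\ell\|^2\le CN/p,\qquad \mathrm E\Big\|\sum_\ell n_\ell A_\ell^2\Big\|\le CN. \tag{A.4}
$$

Let $\xi_\ell=(\|A_\ell\|-4)_+$. By (A.1), $\Pr\{\xi_\ell>2u^2/(n_\ell+p)\}\le e^{-u^2/2}$, so $\mathrm E\xi_\ell^2\le C(n_\ell+p)^{-2}$. The first bound in (A.4) follows because $\sum(n_\ell+p)^{-2}\le N/p$ and $N\ge p$.

For the second bound, $A_\ell^2\preceq8A_\ell+4\xi_\ell^2I$ and $\sum n_\ell\mathrm E\xi_\ell^2\le CN$. Also $\sum n_\ell A_\ell=H^\top H$, where $H$ has independent Gaussian rows. Their covariances are each at most $I$ and sum to at most $NI$. By (A.2), $\mathrm E\|H\|^2\le C(N+p)$. $\square$

## B Proof of Theorem 1

If $N<p$, take $j^*=1$, since the loss is at most $2q$. Assume now that $N\ge p$, and let $k=\dim\mathcal E$.

**A perturbation bound.** Suppose that $F_1=PF_1P\succeq aP$ with $a>0$, that $E$ is symmetric, and that $P'=\Pi_k(F_1+E)$. The projection $P'$ maximizes $\langle F_1+E,\cdot\rangle$ among projections of rank $k$. Therefore

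$$
\tfrac a2\|P'-P\|_F^2\le\langle F_1,P-P'\rangle\le\langle E,P'-P\rangle .
$$

As $P'-P$ has rank at most $2q$, this gives

$$
\|P'-P\|_F\le\frac2a\min\{\|E\|_F,\ \sqrt{2q}\,\|E\|\}. \tag{B.1}
$$

**The population semigroup.** Define $\mathcal L_0\in\mathcal K$ by (2.1) with $P\Sigma_\ell P+Q\Sigma_\ell Q$ in place of $\Sigma_\ell$. Then $\|\mathcal L-\mathcal L_0\|\le C\kappa\zeta$. Put $\epsilon=\|\widetilde{\mathcal L}-\mathcal L_0\|$. Step 1 gives $\epsilon\le2\|\widehat{\mathcal L}-\mathcal L_0\|+1/n$. By Lemma 3,

$$
\mathrm E\epsilon^2\le C(p/N+\zeta^2). \tag{B.2}
$$

Let $T_0=e^{-t\mathcal L_0}$. This map preserves each of the four matrix blocks defined by $P$ and $Q$. It satisfies $0\preceq T_0\preceq I$ and $T_0(P)=P$. By isolation, its norm on the off-diagonal blocks is at most $e^{-t\gamma}=\delta$. Both generators are positive semidefinite, so Duhamel's formula gives $\|T-T_0\|\le t\epsilon$.

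In the next two paragraphs we condition on the data and assume that $t\epsilon\le\delta$.

**The random start.** Let $G$ represent $T$, and let $\phi_1,\dots,\phi_k$ be the columns of $\Phi$. Put $g=\operatorname{tr}(PG)$ and $F=\mathrm E(gG)$. By Lemma 1,

$$
u^\top Fv=\sum_{i=1}^k\langle u\phi_i^\top,T(v\phi_i^\top)\rangle . \tag{B.3}
$$

Thus $F$ is symmetric, and $\sigma^2=\operatorname{var}(g)=\operatorname{tr}(PF)$ lies in $(0,q^2]$.

Define $F_0$ by (B.3) with $T_0$ in place of $T$. Then $\|F-F_0\|\le q\delta$, $QF_0P=0$ and $\|QF_0Q\|\le q\delta$. Since $T_0\succeq0$ and $T_0(P)=P$, every unit vector $u\in\mathcal E$ satisfies

$$
u^\top F_0u\ge\frac1k\sum_i\langle u\phi_i^\top,P\rangle^2=\frac1k .
$$

Hence $F_1=PF_0P$ satisfies $F_1\succeq P/q$ and $\|F-F_1\|\le2q\delta$.

Write $G=gF/\sigma^2+G'$. The Gaussian matrix $G'$ is independent of $g$, and both $\mathrm E(G'G'^\top)$ and $\mathrm E(G'^\top G')$ are at most $I$. Under these two bounds, Theorem 1.5 of Tropp (2012) states that $\Pr(\|G'\|\ge x)\le2pe^{-x^2/2}$.

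Take $x=\sqrt{2\log(4p)}$. The standard normal tail at $y\ge2$ is at least $e^{-y^2}$. The event

$$
q_j=k,\qquad \|G'\|\le x,\qquad g/\sigma\ge x/\delta
$$

therefore has probability at least $(4p)^{-2/\delta^2}/(2q)\ge p^{-\nu}$. On this event,

$$
\Big\|\frac{\sigma^2}{2g}(G+G^\top)-F_1\Big\|\le3q\delta .
$$

By (B.1), the starting projection is then within $6\sqrt2\,q^{5/2}\delta<1/8$ of $P$ in Frobenius norm.

**The iteration.** Let $A$ be a projection of rank $k$ with $e=\|A-P\|_F\le1/8$. The two diagonal blocks of $A-P$ are semidefinite and have traces $\pm e^2/2$. Together they have Frobenius norm at most $e^2$. The off-diagonal blocks are contracted by $T_0$, so

$$
\|T(A)-P\|_F\le\|T_0(A-P)\|_F+\sqrt q\,t\epsilon\le\delta e+e^2+\sqrt q\,t\epsilon .
$$

By (B.1) with $F_1=P$, the next iterate has error at most $e/2+2\sqrt q\,t\epsilon$. This is again at most $1/8$. The final error is consequently at most $1/n+4\sqrt q\,t\epsilon$.

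**Completion of the proof.** If $t\epsilon\le\delta$ and some start has rank $k$ and lies within $1/8$ of $P$, let $j^*$ be the first such index. Otherwise put $j^*=1$. Comparison with a geometric variable gives $\mathrm Ej^*\le p^\nu$.

The second case has probability at most $t^2\mathrm E\epsilon^2/\delta^2+1/n$, and the loss never exceeds $2q$. Hence

$$
\mathrm E\|\widehat P_{j^*}-P\|_F^2\le C(t^2\mathrm E\epsilon^2+1/n).
$$

The theorem follows from (B.2) and $N\le n$. $\square$

## C Proofs of Theorem 2 and Corollary 1

### C.1 A prior for the immaterial covariance

Let $d=p-1$ and $k=\lfloor d/2\rfloor$. Take independent Haar matrices $U\in O(d)$ and $O\in O(k)$, and an independent uniform sign $\varsigma$. Define

$$
\Lambda=U\left[\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}\oplus\varsigma\right]U^\top ,
$$

where $\varsigma$ is omitted if $d$ is even. Then $\Lambda$ is symmetric, $\Lambda^2=I$ and $\mathrm E\Lambda=0$.

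Given $\Lambda$, let $W\in\mathbb R^{m\times d}$ have independent $N(0,I+\tau\Lambda)$ rows. Let $h_\tau$ be the marginal density of $W$ relative to the standard Gaussian measure $\mu$. Write $\mathcal I(h)=\int\|\nabla h\|^2h^{-1}d\mu$.

**Lemma 4.** *For $0<\tau\le1/4$, we have $\mathcal I(h_\tau)\le C\min(md\tau^2,\ m^2\tau^4)$.*

*Proof.* For fixed $\Lambda$ the information equals $m\tau^2\operatorname{tr}(I+\tau\Lambda)^{-1}$. Convexity of $\mathcal I$ gives the first bound.

For the second bound, let $(\mathcal O_u)$ be the Ornstein–Uhlenbeck semigroup. The function $u\mapsto\mathcal I(\mathcal O_uh)$ is nonincreasing, and its integral over $(0,\infty)$ is $\int h\log h\,d\mu$ (Bakry et al., 2014, Chapter 5). Comparing conditional covariances shows that $h_\tau=\mathcal O_uh_{2\tau}$ for $u=(\log2)/2$. Together with Jensen's inequality, this gives

$$
\mathcal I(h_\tau)\le C\int h_{2\tau}\log h_{2\tau}\,d\mu\le C\log\int h_{2\tau}^2\,d\mu .
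$$

By convexity and rotation invariance, fixing $U=I$ can only increase the last integral. Put $x=4\tau^2\le1/4$, and let $\Lambda'$ be an independent copy of $\Lambda$, also with $U=I$. A Gaussian integration gives

$$
\int h_{2\tau}^2\,d\mu\le\mathrm E\det(I-x\Lambda\Lambda')^{-m/2}\le\mathrm E\det(I_k-xO)^{-m}\cdot\mathrm E(1-x\varsigma)^{-m/2}.
$$

The second factor equals $(1-x^2)^{-m/4}\cosh(\tfrac m2\operatorname{artanh}x)$, which lies between $1$ and $e^{m^2x^2}$.

By the Molien–Weyl formula, the first factor equals $\sum_ja_jx^j$. Here $a_j$ is the dimension of the space of homogeneous $O(k)$-invariant polynomials of degree $j$ in $m$ vectors of $\mathbb R^k$. These invariants are generated by the $m(m+1)/2$ inner products (Weyl, 1939). The first factor is therefore at most

$$
(1-x^2)^{-m(m+1)/2}\le e^{2m^2x^2}.
$$

Thus $\log\int h_{2\tau}^2d\mu\le48m^2\tau^4$. $\square$

### C.2 Proof of Theorem 2

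Put $\tau=\sqrt\gamma$. For a unit vector $v$, let $\Phi_0$ be an orthonormal basis of $v^\perp$. Take zero means, $\Omega_\ell=I$, and

$$
\beta_\ell=\sqrt s\,e_1v^\top,\qquad \Sigma_\ell=vv^\top+\Phi_0(I+\tau\Lambda_\ell)\Phi_0^\top ,
$$

where the $\Lambda_\ell$ are independent copies of $\Lambda$. Since $\Lambda_\ell^2=I$, the subspace $\mathcal E=\operatorname{span}(v)$ is $\gamma$-isolated. Every such parameter lies in $\Theta(s)$.

**Information about $v$.** Consider a group of size $m$, with predictor matrix $X$ and first response column $y$. The other response columns are independent noise. Put $z=Xv$ and $W=X\Phi_0$. After integrating out $\Lambda_\ell$, the density of $(X,y)$ relative to the standard Gaussian measure is

$$
h_\tau(W)\exp\big(\sqrt s\,y^\top z-s\|z\|^2/2\big).
$$

It does not depend on the choice of $\Phi_0$, because $h_\tau$ is invariant under right multiplication by $O(d)$.

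Rotate $v$ at unit speed toward column $j$ of $\Phi_0$, so that this column moves toward $-v$. The score is

$$
-z^\top\nabla_{W_j}\log h_\tau(W)+\sqrt s\,(y-\sqrt s\,z)^\top W_j ,
$$

where $W_j$ is column $j$ of $W$. The vectors $z$ and $y-\sqrt s\,z$ are standard Gaussian, and they are independent of each other and of $W$. The variances of these scores therefore sum over $j$ to $\mathcal I(h_\tau)+smd$. The groups are independent given $v$. By Lemma 4, the Fisher information of the full data on the sphere has trace at most $Cd(N_\gamma+ns)$.

Now let $\theta\sim N_d(0,I)$, and set

$$
v=\frac{(1,\sigma\theta^\top)^\top}{\sqrt{1+\sigma^2\|\theta\|^2}},\qquad \sigma^{-2}=p+N_\gamma+ns .
$$

The map $\theta\mapsto v$ is $\sigma$-Lipschitz. As in Aras et al. (2019), we use the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(f)\le\frac12\mathrm E(\|\nabla f\|^2/f)$. Apply it to the likelihood as a function of $\theta$, and integrate over the data. The mutual information between $\theta$ and the data is then at most

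$$
C\sigma^2d(N_\gamma+ns)\le C_0d .
$$

**A small-ball argument.** For $\epsilon>0$, consider the event

$$
\mathcal A=\big\{\|\theta\|^2\le4d,\ \min_j\|\widehat P_j-vv^\top\|_F\le\epsilon\sigma\sqrt d\big\}.
$$

When $\|\theta\|^2\le4d$, we have $(vv^\top)_{11}\ge1/5$. The vector $\sigma\theta$ is the rest of the first column of $vv^\top$ divided by this entry. It is therefore a Lipschitz function of $vv^\top$ with an absolute constant.

For a fixed list, $\mathcal A$ thus confines $\theta$ to at most $e^{ap}\le e^{2ad}$ balls of radius $C\epsilon\sqrt d$. A volume bound shows that their total Gaussian measure is at most $(C_1e^{2a}\epsilon)^d$. Apply the data processing inequality to $\mathcal A$, comparing the joint law of $\theta$ and the list with the product of its marginals. For small $\epsilon$, this gives

$$
\Pr(\mathcal A)\le\frac{C_0d+\log2}{d\log\{1/(C_1e^{2a}\epsilon)\}} .
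$$

Choose $\epsilon$, depending only on $a$, so that the right side is at most $1/4$. Markov's inequality gives $\Pr(\|\theta\|^2>4d)\le1/4$. With probability at least $1/2$, every member of the list therefore has squared error above $\epsilon^2\sigma^2d$. This probability is an average over parameters in $\Theta(s)$, so it is at least $1/2$ for one of them. Since $d\ge p/2$, the theorem follows. $\square$

### C.3 Proof of Corollary 1

By Theorem 1 and Markov's inequality, with probability at least $4/5$ we have both $j^*\le10p^\nu$ and $\|\widehat P_{j^*}-P\|_F^2\le10Cp/(\gamma^2N)$. The loss is also at most $2q$.

Conversely, apply Theorem 2 with $s=0$ and $a=\nu+2$. We always have $N_\gamma\le2\gamma N$. If all $n_\ell\le p$, we have $N_\gamma\le2\gamma^2N$. $\square$

## D Proofs of Theorem 3 and Corollary 2

### D.1 Lower bound

Assume $s>0$. Given $\widehat\beta$, let $\widehat v$ be the projection of $s^{-1/2}\sum f_\ell\widehat\beta_\ell^\top e_1$ onto the unit ball. In the family of Appendix C.2,

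$$
\|\widehat v\widehat v^\top-vv^\top\|_F^2\le\frac4s\sum_\ell f_\ell\|\widehat\beta_\ell-\beta_\ell\|_F^2 .
$$

That proof, applied to a list of length one, bounds the maximal risk below by $csp/(p+N+ns)$, since $N_\gamma\le N$.

For the other term, take $\Sigma_\ell=\operatorname{diag}(1,2,\dots,2)$ and $\Omega_\ell=I$. Let $\beta_\ell=\pm a_\ell e_1e_1^\top$ with $a_\ell^2=\min(s,1/n_\ell)$ and independent uniform signs. The Kullback–Leibler divergence between the two signs in group $\ell$ is $2n_\ell a_\ell^2\le2$. Every test of that sign thus errs with probability at least $e^{-2}/4$. The Bayes risk is at least $c\sum f_\ell a_\ell^2=cL_s/n$.

### D.2 Upper bound

For $b=(b_\ell)_{\ell\in\mathcal G}$, put $|b|^2=\sum_{\ell\in\mathcal G}m_\ell\|b_\ell\|_F^2$. Let $\operatorname{RSS}(b)$ be the residual sum of squares on the third parts. The next lemma is a standard type of bound for penalized least squares.

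**Lemma 5.** *Let $\mathcal C$ be a fixed finite family of candidates $b$ with $\|b_\ell\|_F\le1$ and penalties $\pi(b)$. Put $\lambda=1/(48\kappa)$, and let $\widehat b$ minimize $\lambda\operatorname{RSS}(b)+\pi(b)$. For every $b^\circ\in\mathcal C$,*

$$
c\,\mathrm E|\widehat b-\beta|^2\le C|b^\circ-\beta|^2+\pi(b^\circ)+\log\sum_{b\in\mathcal C}e^{-c|b-\beta|^2-\pi(b)} .
$$

*Proof.* For one observation in group $\ell$, put $A=\|(b_\ell-\beta_\ell)X\|^2$ and define $A^\circ$ likewise. Its contribution to $\operatorname{RSS}(b^\circ)-\operatorname{RSS}(b)$ is

$$
U=A^\circ-A+2\varepsilon^\top(b_\ell-b_\ell^\circ)X .
$$

Integrating over $\varepsilon$ and then using the Cauchy–Schwarz inequality gives

$$
\mathrm Ee^{\lambda U}\le\mathrm Ee^{3\lambda A^\circ/2-\lambda A/2}\le(\mathrm Ee^{3\lambda A^\circ})^{1/2}(\mathrm Ee^{-\lambda A})^{1/2}.
$$

Each of $A$ and $A^\circ$ is a nonnegative combination of independent $\chi_1^2$ variables, with mean at most $4\kappa$. Hence $\mathrm Ee^{3\lambda A^\circ}\le e^{6\lambda\mathrm EA^\circ}$ and $\mathrm Ee^{-\lambda A}\le e^{-\lambda\mathrm EA/2}$. Multiplying over observations yields

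$$
\mathrm Ee^{\lambda\{\operatorname{RSS}(b^\circ)-\operatorname{RSS}(b)\}}\le e^{C|b^\circ-\beta|^2-2c|b-\beta|^2}.
$$

By the definition of $\widehat b$,

$$
e^{c|\widehat b-\beta|^2}\le\sum_b e^{c|b-\beta|^2+\lambda\{\operatorname{RSS}(b^\circ)-\operatorname{RSS}(b)\}+\pi(b^\circ)-\pi(b)}.
$$

Take expectations and apply Jensen's inequality. $\square$

The groups outside $\mathcal G$ contribute at most $\kappa L_s/n$ to the risk. The groups in $\mathcal G$ number at most $L_s$, and they contribute at most $6\kappa\,\mathrm E|\widehat b-\beta|^2/n$. We distinguish three cases.

**Case $p\ge\max(N,ns)$.** The zero estimator has risk at most $\kappa s\le3\kappa\rho$.

**Case $N\ge\max(p,ns)$.** Condition on Steps 1–3, which are independent of the third parts. Step 4 is the estimator of Lemma 5 with $\pi=2\log j$.

For each $j$ we have $\|\eta_\ell^\top\widehat\Phi_j^\top-\beta_\ell\|_F\ge\|\eta_\ell-\widehat\Phi_j^\top\beta_\ell^\top\|_F$. Gaussian sums over a translated integer lattice are uniformly bounded. The sum in Lemma 5 is therefore at most $C^{|\mathcal G|}\sum_jj^{-2}$.

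Choose $b^\circ$ by taking $j=j^*$ and rounding the entries of $\widehat\Phi_{j^*}^\top\beta_\ell^\top$ toward zero on the lattice. Since $\beta_\ell=\beta_\ell P$,

$$
|b^\circ-\beta|^2\le qr|\mathcal G|+s\|\widehat P_{j^*}-P\|_F^2\sum_{\ell\in\mathcal G}m_\ell .
$$

Theorem 1 gives $\mathrm E\log j^*\le\nu\log p$, and hence

$$
\mathrm E|\widehat b-\beta|^2\le C\Big(|\mathcal G|+\log p+\frac{sp}N\sum_{\ell\in\mathcal G}m_\ell\Big). \tag{D.1}
$$

The risk is at most $C\{\rho+(\log p)/n\}$. In this case $\rho\ge(L_s+sp)/(3n)$, so the last term is absorbed when $L_s+sp\ge\log p$.

**Case $ns\ge\max(p,N)$.** Put $k_0=p+|\mathcal G|$. Consider all $b$ with $\|b_\ell\|_F\le1$ whose stacked $r|\mathcal G|\times p$ matrix has rank at most $q$. Let $\mathcal C$ be a maximal $\sqrt{k_0}$-separated subset for the norm $|\cdot|$, and take $\pi=0$. Some $b^\circ\in\mathcal C$ satisfies $|b^\circ-\beta|^2\le k_0$.

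Lemma 3.1 of Candès and Plan (2011) states that the $d_1\times d_2$ matrices of rank at most $k$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{(d_1+d_2+1)k}$. Apply it with $k=2q$ to the stacked matrices $\sqrt{m_\ell}(b_\ell-\beta_\ell)$, together with a grid for their norm. It shows that at most $(Cu)^{Ck_0}$ members of $\mathcal C$ lie within $u\sqrt{k_0}$ of $\beta$, for $u\ge1$. The sum in Lemma 5 is therefore at most

$$
\sum_{u=1}^\infty(Cu)^{Ck_0}e^{-c(u-1)^2k_0}\le e^{C'k_0}.
$$

The risk is at most $C(L_s+p)/n\le3C\rho$. This proves Theorem 3. $\square$

### D.3 Proof of Corollary 2

The derivation of (D.1) does not use the inequality $N\ge\max(p,ns)$. It holds for any fixed set $\mathcal G$, and it involves only the coefficients of the groups in $\mathcal G$. Take $\mathcal G=\{\ell\}$ and divide by $m_\ell\ge n_\ell/6$. $\square$
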